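# A Short Proof of the Zhang–Wu–López Termination Theorem for Convex Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wu, and López proved that their exchange method for smooth convex semi-infinite programs, under Slater and level-boundedness assumptions, stops after finitely many iterations in two cases. In the first the objective is strictly convex. In the second the constraint functions are strictly convex and the first exchange retains an index outside a permanently kept set. We give a short proof of the whole theorem. In both cases, one feasible test point shows that every exchange raises the objective value by at least a fixed positive amount. The proof uses no subsequences and no estimates of Lagrange multipliers, and it bounds the number of iterations. We also give brief proofs of the accompanying error bounds.

**Key words.** convex semi-infinite programming, exchange methods, constraint dropping, finite termination

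**AMS subject classifications.** 90C34, 90C25, 65K05

## 1. Introduction.

Let $\Omega$ be a nonempty compact subset of $\mathbb R^p$ or $\mathbb C^p$, and let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\Omega\to\mathbb R$ be continuous. We study the semi-infinite program

$$
(\mathrm P)\qquad \min\ f(x)\quad\text{s.t.}\quad g(x,s)\le 0\quad\forall s\in\Omega
$$

under the hypotheses of Zhang, Wu, and López [10], which are in force throughout.

**Assumption A.**

(i) The objective $f$ is convex and of class $C^1$.

(ii) Each $g(\cdot,s)$ is convex and differentiable, and $\nabla_x g$ is jointly continuous.

(iii) Some point $\hat x$ satisfies $g(\hat x,s)<0$ for every $s\in\Omega$.

(iv) On the feasible set of (P), $f$ is level bounded; that is, its sublevel sets there are bounded.

An exchange method solves relaxations of (P) with finitely many constraints, adding violated constraints and discarding others as it proceeds. Since a discarded constraint may be violated again later, termination is not automatic. The main theorem of [10], restated as Theorem 3.1 below, gives termination when $f$ is strictly convex. It also gives termination when all the $g(\cdot,s)$ are strictly convex, subject to a condition on the first exchange.

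Constraint dropping was studied by Topkis [9] and by Eaves and Zangwill [3] for cutting plane methods, and by Blankenship and Falk [2] for semi-infinite programs. For a strictly convex objective there is a well-known argument based on the midpoint of two consecutive iterates. Schmid and Poursanidis [8, Lemmas 3.3 and 3.4] give a version that allows inexact subproblem solutions, and this is the closest earlier proof to ours. Exchange methods with conic constraints are analyzed in [4, 5]. Oustry and Cerulli [6] obtain convergence rates with constraint dropping for a strongly convex objective and linear constraints.

The midpoint argument, as it stands, gives nothing when $f$ is linear, for example. The proof in [10] covers strictly convex constraints by working with the multipliers. It first shows that every later exchange also retains an index outside the permanently kept set, so that the objective values increase strictly. It then bounds the sums of the multipliers away from zero along a subsequence. Finally, it passes to further subsequences in a weighted sum of linearization errors.

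We show that these steps can be omitted. With strictly convex constraints, the midpoint of two consecutive iterates satisfies the current constraints with a uniform slack. It can therefore be moved a fixed fraction of the way toward a fixed point with a smaller objective value, and it remains feasible for the current relaxation. Comparing the current iterate with this test point finishes the proof.

The move is the familiar device of taking a convex combination with a Slater point (see [10, Theorem 3.2(c)] and [8, Proposition 2.4]), with the roles of objective and constraints interchanged. Our contribution is its use for strictly convex constraints. For a strictly convex objective we use the known midpoint idea, and only replace the passage to subsequences by a minimum over a compact set.

Section 2 recalls the algorithm and derives the properties we need. Section 3 proves termination and the error bounds. Section 4 shows that the condition on the first exchange cannot simply be deleted, and section 5 concludes. No result of [10] is used in the proofs.

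## 2. Algorithm description.

For $E\subset\Omega$, put

$$
\mathcal F(E):=\{x\in\mathbb R^n \mid g(x,s)\le0\ \ \forall s\in E\},
$$

and let $P(E)$ be the problem of minimizing $f$ over this closed convex set. Write $\mathcal F:=\mathcal F(\Omega)$. By Assumption A, (P) attains its optimal value, which we denote by $f^*$.

The input of the algorithm includes a finite set $\Omega_0\subset\Omega$ such that $f$ is level bounded on $\mathcal F(\Omega_0)$. Such a set exists under Assumption A [1, Lemma 3.1], and we fix one. Then

$$
K:=\{x\in\mathcal F(\Omega_0)\mid f(x)\le f^*\}
$$

is compact and convex, and $P(E)$ has a solution for every finite $E\supset\Omega_0$. Since $\hat x$ is a Slater point, the Karush–Kuhn–Tucker theorem [7, section 28] provides, for each such solution $x$, multipliers $\nu(s)\ge0$ with

$$
\nabla f(x)+\sum_{s\in E}\nu(s)\nabla_xg(x,s)=0,\qquad \nu(s)g(x,s)=0\quad\forall s\in E. \tag{2.1}
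$$

**Algorithm 2.1** (Zhang, Wu, and López [10]).

*Step 0.* Fix $\eta>0$ and a finite set $E_0$ with $\Omega_0\subset E_0\subset\Omega$. Let $x^0$ solve $P(E_0)$, and put $k:=0$.

*Step 1.* Stop if $g(x^k,s)\le\eta$ for all $s\in\Omega$. Otherwise pick any $s^k\in\Omega$ with $g(x^k,s^k)>\eta$, and put $\bar E_{k+1}:=E_k\cup\{s^k\}$.

*Step 2.* Compute a solution $x^{k+1}$ of $P(\bar E_{k+1})$ and multipliers $\nu_{k+1}(s)$, $s\in\bar E_{k+1}$, as in (2.1).

*Step 3.* Put $E_{k+1}:=\Omega_0\cup\{s\in\bar E_{k+1}\mid \nu_{k+1}(s)>0\}$. Increase $k$ by one and return to Step 1.

We call the passage from $x^k$ to $x^{k+1}$ an *exchange*. The following proposition contains our only use of the multipliers.

**Proposition 2.1.** *The iterates of Algorithm 2.1 have the following properties.*

(a) *The point $x^k$ solves $P(E_k)$ and lies in $K$.*

(b) *At every exchange, $x^{k+1}\in\mathcal F(E_k)$, $f(x^{k+1})\ge f(x^k)$, and $g(x^k,s^k)-g(x^{k+1},s^k)>\eta$.*

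(c) *If $E_1\setminus\Omega_0\ne\emptyset$, then $f(z)<f(x^1)$ for some $z\in\mathbb R^n$.*

*Proof.* Let $k\ge1$. Step 3 deletes only indices whose multipliers vanish, so $x^k$ and $\nu_k$ satisfy (2.1) with $E=E_k$. By (2.1) and the convexity of $g(\cdot,s)$, every $x\in\mathbb R^n$ satisfies

$$
\nabla f(x^k)^T(x-x^k)=-\sum_{s\in E_k}\nu_k(s)\nabla_xg(x^k,s)^T(x-x^k)\ \ge\ -\sum_{s\in E_k}\nu_k(s)g(x,s). \tag{2.2}
$$

The right side is nonnegative for $x\in\mathcal F(E_k)$. As $f$ is convex and $x^k\in\mathcal F(E_k)$, the point $x^k$ solves $P(E_k)$. For $k=0$ this holds by Step 0. The inclusions $\mathcal F\subset\mathcal F(E_k)\subset\mathcal F(\Omega_0)$ now give $x^k\in K$, which proves (a).

Part (b) follows from (a), the choice of $s^k$, and $x^{k+1}\in\mathcal F(E_k\cup\{s^k\})$.

In (c), some $\nu_1(s)$ is positive. Hence the right side of (2.2) is positive for $k=1$ and $x=\hat x$. Thus $\nabla f(x^1)\neq0$, so $x^1$ does not minimize $f$ on $\mathbb R^n$. ∎

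## 3. Convergence analysis.

The next statement is [10, Theorem 3.1], supplemented by a bound on the number of exchanges.

**Theorem 3.1.** *Let Assumption A hold, and suppose that either*

(i) *$f$ is strictly convex, or*

(ii) *$g(\cdot,s)$ is strictly convex for each $s\in\Omega$, and $E_1\setminus\Omega_0\neq\emptyset$.*

*Then there is an $\varepsilon>0$ such that $f(x^{k+1})\ge f(x^k)+\varepsilon$ at every exchange. Consequently, Algorithm 2.1 stops after at most $(f^*-f(x^0))/\varepsilon$ exchanges.*

*Proof.* Since $f(x^k)\le f^*$ for all $k$, it suffices to find $\varepsilon$. The set

$$
D:=\Big\{(x,y)\in K\times K\ \Big|\ \max_{s\in\Omega}\,[g(x,s)-g(y,s)]\ge\eta\Big\}
$$

is compact and contains no pair with $x=y$. By Proposition 2.1 it contains every pair $(x^k,x^{k+1})$. Put $m^k:=\frac12(x^k+x^{k+1})$.

*Case* (i). The continuous function $\max\{f(x),f(y)\}-f\big(\frac{x+y}2\big)$ is positive on $D$, so it is at least some $\delta>0$ there. Since $m^k\in\mathcal F(E_k)$ and $x^k$ solves $P(E_k)$,

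$$
f(x^k)\le f(m^k)\le f(x^{k+1})-\delta .
$$

Take $\varepsilon:=\delta$.

*Case* (ii). The continuous function $\max\{g(x,s),g(y,s)\}-g\big(\frac{x+y}2,s\big)$ is positive on $D\times\Omega$, so it is at least some $\delta>0$ there. Since $x^k,x^{k+1}\in\mathcal F(E_k)$, it follows that

$$
g(m^k,s)\le-\delta\qquad\forall s\in E_k .
$$

Take $z$ from Proposition 2.1(c), and fix $t\in(0,1)$ so small that $t\,g(z,s)\le(1-t)\delta$ for all $s\in\Omega$. By convexity, $(1-t)m^k+tz\in\mathcal F(E_k)$. Both $f(m^k)$ and $f(x^1)$ are at most $f(x^{k+1})$, and therefore

$$
\begin{aligned}
f(x^k)\le f\big((1-t)m^k+tz\big)&\le(1-t)f(x^{k+1})+tf(z)\\
&\le f(x^{k+1})-t\big(f(x^1)-f(z)\big).
\end{aligned}
$$

Take $\varepsilon:=t\big(f(x^1)-f(z)\big)$. ∎

Termination is thus proved. For completeness we also derive the estimates of [10, Theorem 3.2] for the final iterate, with constants that do not depend on $\eta$. Define

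$$
\mathcal F_\eta:=\{x\mid g(x,s)\le\eta\ \ \forall s\in\Omega\},\qquad \operatorname{lev}_{\le\alpha}f:=\{x\mid f(x)\le\alpha\},
$$

$$
\operatorname{dist}(A,B):=\sup_{x\in B}\,\inf_{y\in A}\|x-y\|,\qquad \rho:=-\max_{s\in\Omega}g(\hat x,s)>0 .
$$

**Theorem 3.2.** *Let Assumption A hold. For each $\eta>0$ under consideration, suppose that Algorithm 2.1 stops, and call its last iterate $x^*_\eta$.*

(a) *All accumulation points of $x^*_\eta$ as $\eta\to0$ solve* (P).

(b) *If $\alpha\ge f^*$ and $M_1>0$ bounds $\|\nabla f\|$ on the compact set $\mathcal F\cap\operatorname{lev}_{\le\alpha}f$, then*

$$
0\le f^*-f(x^*_\eta)\le M_1\operatorname{dist}\big(\mathcal F\cap\operatorname{lev}_{\le\alpha}f,\ \mathcal F_\eta\cap\operatorname{lev}_{\le\alpha}f\big).
$$

(c) *If $M_2>0$ and $M_2\ge\|\nabla f(\hat x)\|$, then*

$$
0\le f^*-f(x^*_\eta)\le\frac{\eta}{\eta+\rho}\,M_2\,\|x^*_\eta-\hat x\| .
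$$

*Proof.* Write $x=x^*_\eta$. The stopping test gives $x\in\mathcal F_\eta$, and Proposition 2.1(a) gives $f(x)\le f^*$. Part (a) follows by the continuity of $f$ and $g$.

For (b), let $y$ be a point of the nonempty set $\mathcal F\cap\operatorname{lev}_{\le\alpha}f$ nearest to $x$. By convexity,

$$
f^*-f(x)\le f(y)-f(x)\le\nabla f(y)^T(y-x)\le M_1\|y-x\| .
$$

Since $x\in\mathcal F_\eta\cap\operatorname{lev}_{\le\alpha}f$, the claim follows.

For (c) we use the same convex combination as [10]. Put $\tau:=\eta/(\eta+\rho)$ and $y:=(1-\tau)x+\tau\hat x$. Then $g(y,s)\le(1-\tau)\eta-\tau\rho=0$ for all $s\in\Omega$, so $y\in\mathcal F$. Hence

$$
f^*-f(x)\le f(y)-f(x)\le\tau\big(f(\hat x)-f(x)\big)\le\tau\,\|\nabla f(\hat x)\|\,\|\hat x-x\| .\qquad ∎
$$

*Remark 3.1.* The proof of Theorem 3.1 depends on the algorithm only through Proposition 2.1. It therefore applies unchanged when further indices are added along with $s^k$ in Step 1. In case (ii), the condition $E_1\setminus\Omega_0\ne\emptyset$ serves only to produce $z$. For termination it is enough that some iterate $x^j$ is not an unconstrained minimizer of $f$: choose $z$ with $f(z)<f(x^j)$ and use the same estimate for $k\ge j$.

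*Remark 3.2.* The bound in Theorem 3.1 becomes explicit under strong convexity. Suppose that $f$ in case (i), or every $g(\cdot,s)$ in case (ii), is strongly convex with a common modulus $\mu>0$. Let $L>0$ bound $\|\nabla_xg\|$ on $K\times\Omega$. Then $\|x-y\|\ge\eta/L$ on $D$, so we may take $\delta=\mu\eta^2/(8L^2)$. In case (ii) we may take $t=\delta/(\delta+C)$, where $C>0$ is an upper bound for $g(z,\cdot)$ on $\Omega$. The number of exchanges is then at most

$$
\frac{8L^2}{\mu\eta^2}\big(f^*-f(x^0)\big)\quad\text{in case (i)},\qquad
\Big(1+\frac{8CL^2}{\mu\eta^2}\Big)\frac{f^*-f(x^0)}{f(x^1)-f(z)}\quad\text{in case (ii)}.
$$

## 4. An example.

Strict convexity of the constraints does not by itself ensure termination.

*Example 1.* Let $n=1$, $\Omega=[-1,1]$, $f\equiv0$, and $g(x,s)=(x-s)^2-4$. Assumption A holds with $\hat x=0$. Take $\Omega_0=E_0=\{0\}$ and $\eta=1$, so that $\mathcal F(\Omega_0)=[-2,2]$.

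Every feasible point of a subproblem is optimal with zero multipliers. The algorithm may therefore start at $x^0=2$, add $s^0=-1$, and move to $x^1=-2$. It may then add $s^1=1$ and return to $x^2=2$. Each added constraint is violated by $5$, and $E_0=E_1=E_2=\Omega_0$. The cycle can be repeated forever. Here the point $z$ of Proposition 2.1(c) does not exist.

## 5. Concluding remarks.

Both cases of the theorem of Zhang, Wu, and López follow from one observation. Consecutive iterates stay uniformly apart, so strict convexity gives a uniform gain at their midpoint. A gain in the objective can be used directly. A gain in the constraints is converted into a gain in the objective by a short step toward the fixed point $z$. In either case the bounded sequence $f(x^k)$ rises by at least a fixed amount at each exchange, and so the algorithm stops.
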